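\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\vol}{\operatorname{vol}}

\title{Latent Covariate Shift under Unknown Noise:\\ Two Source Domains with a Bottleneck, No Finite Number without One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent covariate shift (LCS) models domain adaptation through a latent variable whose distribution changes across domains while its relation to the label does not. With an injective mixing function, LCS differs from ordinary covariate shift only through observation noise. Its existing theory treats the noise law as known. We ask how many labeled source domains guarantee that a model which fits the data, and uses one label mechanism in all domains, predicts correctly in an unlabeled target when the noise law is unknown.

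The answer is governed by the latent dimension $m$ of the fitted model. Let $\ell$ be the true latent dimension and $d$ the observed dimension. For almost every mixing function and all $\ell\le m\le d-\ell-2$, two sources suffice when the labels are soft, meaning that some class probability has null level sets. For arbitrary labels, exactly $\lfloor m/\ell\rfloor$ sources are needed in the worst case. These results use no exponential family, no independence among latent or noise coordinates, and no moment condition. For $m=d$ the guarantee collapses. For typical latent densities, noise with an arbitrarily small Cauchy component, and any finite number of sources, exactly invariant models fit the data exactly while predicting essentially any target label distribution. The proofs rest on a division theorem for rectifiable measures, a Ramsey argument, and convex integration.
\end{abstract}

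\section{Introduction}

In multi-source domain adaptation (MSDA), a learner observes input-label pairs $(x,y)$ from source domains $u=1,\dots,M$ and inputs alone from a target domain $u=\cT$. Its goal is the target joint distribution $p_\cT(x,y)$, which determines the optimal target predictor. This is possible only if some part of the data-generating process is shared across domains.

\citet{liu2025} proposed \emph{latent covariate shift} (LCS), in which the shared part is the mechanism producing the label from a latent variable $z\in\R^\ell$. The input is $x=f(z)+\varepsilon\in\R^d$, and the distribution of $z$ changes with $u$. They give conditions, involving an exponential family and $2\ell+1$ domains, for identifying the content part of $z$. Their method fits a latent variable model to all domains and transfers one classifier defined on its latent space. They single out the supply of domains as the main limitation of the theory. Their experiments on real data use three sources.

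The noise $\varepsilon$ is essential to this paradigm. If $\varepsilon=0$ and $f$ is injective, then $p(y|x)$ is invariant and LCS is ordinary covariate shift. If the law of $\varepsilon$ is known and can be deconvolved, then deconvolution returns us to covariate shift. This is the case covered by \citet{liu2025}, whose proof compares two models with the same noise law. When that law is unknown, the learner must also decide where the signal ends and the noise begins. Different decisions give different target predictions, and the only evidence for a decision is that it fits the data and makes the label mechanism invariant across the sources.

We determine when this evidence is enough. The decisive quantity is the latent dimension $m$ of the fitted model, which is chosen without knowing $\ell$. Table~\ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\caption{Number of labeled sources needed for every fitting model to predict the target correctly, in the worst case over the noise law. The assumptions are stated in Section~\ref{sec:iden}.}\label{tab}
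\medskip
\begin{tabular}{lccl}
\toprule
Fitted latent dimension & Soft labels & Arbitrary labels & Result\\
\midrule
$\ell\le m<2\ell$, \ $m\le d-\ell-2$ & $1$ & $1$ & Theorem~\ref{thm:main}\\
$2\ell\le m\le d-\ell-2$ & $2$ & $\lfloor m/\ell\rfloor$ & Theorem~\ref{thm:main}, Proposition~\ref{prop:sharp}\\
$m=d$ & no finite number & no finite number & Theorem~\ref{thm:no}\\
\bottomrule
\end{tabular}
\end{table}

Thus invariance alone does not give adaptation, however many sources confirm it. Yet a very weak bottleneck restores the guarantee. If the fitted model omits just $\ell+2$ of the $d$ dimensions, two sources with soft labels suffice, whatever $\ell$, $m$ and $d$ are. In that case we also describe every fitting model: its signal is the true signal plus an independent nuisance with the same law in all domains, and its classifier ignores the nuisance. We then derive a consistent estimator of the target joint distribution.

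\section{Related Work}

\textbf{Identifiable representations for MSDA.} \citet{kong2022}, \citet{li2023}, \citet{liu2025} and \citet{ng2025} identify blocks of latent variables under sufficient-change conditions, whose demand for domains grows with the number of changing latent variables. \citet{ng2025} allow more general shifts than LCS. In these works the observations are noiseless or the noise law is fixed. Another line adapts to latent shift through observed proxies or concepts \citep{alabdulmohsin2023,tsai2024,rahiminasab2026}. We use no such variables.

\medskip\noindent\textbf{Identifiability under unknown noise.} The known-noise reduction goes back to \citet{khemakhem2020}. Recent multi-domain work still treats an unknown noise variance empirically \citep{xu2026}. \citet{lachapelle2022} allow isotropic Gaussian noise of unknown variance when $\ell<d$. A nonparametric noise law can be identified, for light-tailed signals, if it has independent blocks \citep{gassiat2022,capitao2023} or if signals are dependent across observations \citep{halva2021}. In measurement error models, an instrument or a second sample gives identification under completeness conditions \citep{hu2008,carroll2010}. Finitely many domains and classes cannot supply completeness for a continuous latent variable. These works aim to recover the noise. In our setting an over-specified model can absorb part of the noise, so the noise is in general not identified, and the question is whether the target prediction is.

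\medskip\noindent\textbf{Invariance and bottlenecks.} Invariant risk minimization seeks a representation with one optimal classifier in all domains \citep{arjovsky2019}. It can fail with few domains or nonlinear representations \citep{rosenfeld2021}, and \citet{ahuja2021} show that an information bottleneck repairs certain failures in linear classification. There the representation is a function of $x$. Here the invariant variable cannot be computed from $x$, the model must reproduce the whole data distribution, and the bottleneck is one of dimension.

\medskip\noindent\textbf{Techniques.} We cancel the noise with the cross relation of multichannel deconvolution \citep{xu1995}. Our condition on tangent spaces is modeled on contact loci in tensor identifiability \citep{chiantini2012}, and its genericity is proved in the manner of \citet{sauer1991}. That measures on additively independent sets behave like free variables is an idea from harmonic analysis \citep{hewitt1960}. The negative result uses convex integration \citep{nash1954,delellis2009}.

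\section{The Latent Causal Model with Unknown Noise}\label{sec:model}

Let $\cZ\subseteq\R^\ell$ be nonempty and open, with $\ell\ge1$, and let $f:\cZ\to\R^d$ be a $C^1$ immersion. Labels lie in $\{1,\dots,K\}$, with $K\ge2$. In domain $u\in\{1,\dots,M,\cT\}$,
\begin{equation}\label{eq:model}
z\sim p_u,\qquad \Pr(y\,|\,z)=\eta_y(z),\qquad x=f(z)+\varepsilon,\qquad \varepsilon\sim\nu\ \text{ independent of }(z,y).
\end{equation}
The $p_u$ are Lebesgue densities, and we assume overlap in the form $p_1>0$ on $\cZ$. The objects $f,\eta,\nu$ are shared across domains and unknown. The content-style model of \citet{liu2025} is the case where $z=(z_c,z_s)$ and $\eta$ depends on $z_c$ only.

For $h\in L^1(\cZ)$, write $[h]=f_\#(h\,dz)$. The observed distributions are $[\eta_yp_u]*\nu$ for $u\le M$, and $[p_\cT]*\nu$. We write $\cF\mu$ for the characteristic function of a finite measure $\mu$.

\medskip\noindent\textbf{The fitted model.} Let $\cR_m$ be the space of finite signed measures $\gamma$ on $\R^d$ such that $|\gamma|\ll\sum_i\vol_{S_i}$ for countably many embedded $C^1$ submanifolds $S_i$ of dimension at most $m$. Points are allowed, with counting measure. These are the rectifiable measures of dimension at most $m$.

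A \emph{model of dimension $m$} consists of probability measures $\beta_1,\dots,\beta_M,\beta_\cT\in\cR_m$ for the noiseless signal, one Borel label mechanism $\eta'$ on $\R^d$, and an arbitrary noise law $\nu'$. It \emph{fits} if
\begin{equation}\label{eq:fit}
(\eta'_y\beta_u)*\nu'=[\eta_yp_u]*\nu\quad\text{for all $y$ and $u\le M$},\qquad \beta_\cT*\nu'=[p_\cT]*\nu .
\end{equation}
It \emph{adapts} if it also predicts the unobserved target joint distribution:
\begin{equation}\label{eq:adapt}
(\eta'_y\beta_\cT)*\nu'=[\eta_yp_\cT]*\nu\quad\text{for all }y.
\end{equation}

\paragraph{Comparison with Previous Works} Identifiability results usually impose the same structural assumptions on the true and fitted models. We constrain only the dimension of the fitted model. In particular, we cover every autoencoder with at most $m$ latent coordinates, domain-dependent prior densities, a shared classifier, additive noise, and an injective decoder that is a $C^1$ immersion or is piecewise affine.

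\section{Identifiability Analysis}\label{sec:iden}

We first show that, without a bottleneck, fitting does not imply adapting for any number of sources. We then show that it does under a weak bottleneck, and finally that our source counts cannot be lowered. Full proofs are in the appendix.

\subsection{Without a Bottleneck: The Non-identifiability Result}

Let $C_s$ be the Cauchy law on $\R^d$ with $\cF C_s(\xi)=e^{-s|\xi|}$. Let $C_b(\cZ)$ be the Banach space of bounded continuous functions.

\begin{theorem}\label{thm:no}
Let $\ell\le d$ and $M$ be arbitrary. Assume the following holds:
\begin{itemize}
\item[(N1)] $\nu=C_s*\nu_0$ for some $s>0$ and some probability measure $\nu_0$.
\item[(N2)] Each $p_u$ is positive and continuous, and $\int|f|^{d+1}p_u<\infty$.
\item[(N3)] If $Q_1,\dots,Q_K$ are real-analytic on $\R^d$ and $\sum_y\eta_y(z)Q_y(f(z))=0$ for almost every $z$, then all $Q_y$ vanish identically.
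\end{itemize}
For $\tau\in C_b(\cZ)^{M+1}$, replace each $p_u$ by the density proportional to $e^{\tau_u}p_u$. Then there is a dense $G_\delta$ set of $\tau$ with the following property. For every distribution $\bar\eta$ on the labels, there are fitting models of dimension $d$ whose predicted target label distributions are arbitrarily close to $\bar\eta$. In each of them the signal laws have positive Lebesgue densities with bounded ratios, and $\cF\nu'$ has the same zeros as $\cF\nu$.
\end{theorem}

The scale $s$ in (N1) can be arbitrarily small. Assumption (N3) excludes an analytic relation between the signal and the class probabilities. Every analytic mixing function with analytic softmax labels satisfies it after an arbitrarily small smooth perturbation (Appendix~\ref{app:both}). The last sentence of the theorem shows that requiring overlap and deconvolvable noise from the fitted model does not remove the false solutions.

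\paragraph{Proof sketch} Multiplying the characteristic functions of all signals by a positive function, and dividing that of the noise by it, preserves the data. For typical $\tau$, a suitable high-frequency bump in this multiplier adds to the signal densities an oscillation with any prescribed amplitudes. We add such oscillations repeatedly, keeping all densities and the noise positive. In the limit, $\R^d$ splits into finitely many finely interlaced sets. On each set the label mechanism is constant and one domain dominates. One set carries almost all target mass, and its labels can be chosen freely.

\paragraph{Intuition} A full-dimensional signal has room to record the domain in fine details that the noise erases. A single classifier can read these details and so act differently in every domain.

\subsection{With a Bottleneck: Identifying the Target Distribution}

Let $T_z$ be the range of $Df(z)$. For a linear subspace $L\subseteq\R^d$, let $Z(L)=\{z\in\cZ:T_z\subseteq L\}$. We call $f$ \emph{$m$-separating} if there is $N<\infty$ such that every $L$ with $\dim L\le m$ satisfies:
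\begin{itemize}
\item[(S1)] $Z(L)$ has at most $N$ points.
\item[(S2)] For almost every $z$, $\ T_z\cap L=\{0\}$ and $Z(L+T_z)=Z(L)\cup\{z\}$.
\end{itemize}
In words, adding one tangent space to $L$ does not capture another by accident. This nonlinearity condition holds almost surely after a random finite-dimensional perturbation of any $C^2$ map.

\begin{proposition}\label{prop:generic}
Let $d\ge2\ell+2$, and let $g:\cZ\to\R^d$ and $\phi:\cZ\to\R^P$ be $C^2$. Suppose that the columns of $D\phi$ at any $2d^2+2$ distinct points are jointly linearly independent. Then for almost every $A\in\R^{d\times P}$, the map $f=g+A\phi$ is an immersion and is $m$-separating for all $m\le d-\ell-2$.

The condition on $\phi$ holds for the monomials of degree at most $4d^2+3$. It also holds for a layer of $P\ge4\ell(d^2+1)$ $\tanh$ units with almost any weights and biases.
\end{proposition}

We say that densities are \emph{in general position} if no nontrivial linear combination of them vanishes on a set of positive measure.

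\begin{theorem}\label{thm:main}
Suppose the data follow Eq.~\ref{eq:model}, and let $m\ge\ell$. Assume the following holds:
\begin{itemize}
\item[(i)] The characteristic function of $x$ in domain $1$ is nonzero on a dense set.
\item[(ii)] $f$ is $m$-separating.
\item[(iii)] At least one of the following is true:
\begin{itemize}
\item[(a)] $M\ge2$, and the functions $p_2/p_1$ and $\eta_y$, for some class $y$, have only Lebesgue-null level sets;
\item[(b)] $M\ge\lfloor m/\ell\rfloor$, and $p_1,\dots,p_M$ are in general position.
\end{itemize}
\end{itemize}
Then every fitting model of dimension $m$ adapts.

In case (a), moreover, every such model has the following form. There is a probability measure $k$ with $\nu=k*\nu'$ and $\beta_u=[p_u]*k$ for all $u$. There is also a Borel map $H$ such that, for $dz\otimes k$-almost every $(z,t)$,
\[
H(f(z)+t)=z,\qquad \eta'(f(z)+t)=\eta(z).
\]
\end{theorem}

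Assumption (i) concerns an observed distribution. It holds if $\cF\nu\neq0$ almost everywhere, as in \citet{liu2025}, and $f(z)$ has an exponential moment, since $\cF[p_1]$ is then analytic. Nothing else is assumed about the noise, and the target density is arbitrary. The conditions on the densities in (iii) hold for any distinct Gaussians and are preserved by a diffeomorphic change of latent variables. The condition on $\eta_y$ holds for any nonconstant analytic class probability on a connected $\cZ$, including one that depends only on $z_c$.

\begin{remark}
There are data-generating processes to which Theorem~\ref{thm:no} and Theorem~\ref{thm:main}(a) both apply (Appendix~\ref{app:both}). For these, the same data determine the target completely among models of dimension $d-\ell-2$, and leave its label distribution essentially arbitrary among models of dimension $d$.
\end{remark}

\paragraph{Proof sketch} Cancelling the noise in Eq.~\ref{eq:fit} gives identities such as $[p_1]*\beta_2=[p_2]*\beta_1$. By (S2), the tangent space of such a convolution reveals which point of $\cZ$ was added. This lifts the identities to an algebra in which linearly independent densities act as polynomial variables. Division in that algebra gives $\beta_u=[p_u]*k$ for one signed measure $k$. The obstacle is that $k$ may itself contain up to $\lfloor m/\ell\rfloor-1$ terms of the form $f(v)$, which we call decoys. The model sees $z$ and the decoys as an unordered set. Invariance across two sources forces a weighted covariance of $p_2/p_1$ and $\eta_y$ over this set to vanish. The weights may be negative, but a Ramsey argument finds a set on which all terms have one sign, so in case (a) there are no decoys. In case (b), there are enough sources to force every decoy to have the same class probabilities as $z$.

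\paragraph{Intuition} A model with decoys must guess which point produced the label. The best guess depends on the latent density, and hence on the domain. Invariance forbids this dependence. Each decoy costs $\ell$ dimensions, which explains the ratio $m/\ell$.

\subsection{The Number of Sources Is Sharp}

\begin{proposition}\label{prop:sharp}
Let $f$ be $m$-separating and let $\cF[p_1]$ be nonzero on a dense set. In each of the following cases there are a noise law satisfying (i) and a fitting model of dimension $m$ that predicts the wrong target label distribution.
\begin{itemize}
\item[(a)] $M=1$, $m\ge2\ell$, and the source and target label distributions differ.
\item[(b)] $1\le M<\lfloor m/\ell\rfloor$, the densities $p_1,\dots,p_M,p_\cT$ are continuous and in general position, and $\eta$ is a suitably chosen deterministic binary labeling.
\end{itemize}
\end{proposition}

\paragraph{Proof sketch} In (a), the noise contains one decoy drawn from $p_1$. In (b), it contains $M$ decoys, weighted by the absolute determinant of the source densities at these points. Cramer's rule then balances the two labels in every source, but not in the target.

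\paragraph{Intuition} Deterministic labels are the harder case. A decoy near $z$ usually shares its label, so confusing the two leaves no trace in the sources.

\section{Learning the Target Distribution for MSDA}\label{sec:learn}

Theorem~\ref{thm:main} holds for every fitting model, so matching distributions is enough for estimation. The learner need not find $\ell$ or enforce separation.

Let $\mathcal H$ be a set of tuples $(\beta_1,\dots,\beta_M,\beta_\cT,\eta')$ with $\beta_u\in\cR_m$ and $\eta'$ continuous. Assume that $\mathcal H$ is sequentially compact for weak convergence of the $\beta_u$ and locally uniform convergence of $\eta'$. Given $n$ independent samples per domain, minimize the sum over domains of the bounded-Lipschitz distances between the model and empirical laws, using $(x,y)$ in the sources and $x$ in the target. The minimization is over $\mathcal H$ and all noise laws, up to an error $o(1)$.

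\begin{proposition}\label{prop:learn}
Under the assumptions of Theorem~\ref{thm:main}, suppose that some member of $\mathcal H$ fits with some noise law. Then, almost surely, the predicted target joint distribution converges weakly to the true one as $n\to\infty$.
\end{proposition}

\section{Further Discussion}

\subsection{Limitations}
The range $d-\ell-1\le m\le d-1$ remains open. Separation excludes affine and piecewise affine maps as the \emph{true} mixing function. The noise law must be shared across domains, and we do not split $z$ into content and style. Proposition~\ref{prop:sharp} uses specially chosen noise laws. In Theorem~\ref{thm:no}, typical is meant in the sense of Baire category, and the false densities are only measurable. We do not know whether smoothness of the fitted model can replace the bottleneck. Our results are theoretical, and we give no convergence rate or efficient algorithm.

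\subsection{Model Selection}
\citet{liu2025} note the difficulty of selecting models without target labels. By Proposition~\ref{prop:learn}, the target risk of any fixed predictor whose loss is bounded and continuous in $x$ is estimated consistently without such labels. One can therefore select the best of finitely many such predictors in the large-sample limit.

\section{Conclusion}
Under latent covariate shift with unknown noise, the value of an invariant label mechanism depends on the dimension in which it is sought. In full dimension, no finite number of sources makes invariance a guarantee of adaptation. After $\ell+2$ dimensions are removed, two sources suffice for soft labels, and $\lfloor m/\ell\rfloor$ suffice for arbitrary labels. Both counts are sharp.

\appendix
\section{Appendix}

\subsection{The Proof of Theorem \ref{thm:no}}

It suffices to treat $\nu=C_s$, since we can afterwards convolve the fitted noise with $\nu_0$.

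Let $w(x)=(1+|x|^2)^{-(d+1)/2}$. The density of each Cauchy law lies between two positive multiples of $w$, and
\begin{equation}\label{eq:peetre}
w(x-a)\le C(1+|a|)^{d+1}w(x).
\end{equation}
Let $\cB$ be the separable Banach space of real continuous $\psi$ with $\psi/w\to0$ at infinity, with norm $\|\psi\|=\sup|\psi|/w$. Note that $\cB\subset L^1\cap L^2$. By Eq.~\ref{eq:peetre} and dominated convergence, a measure $\mu$ with a finite moment of order $d+1$ acts on $\cB$ by convolution, with operator norm at most $C\int(1+|a|)^{d+1}d|\mu|(a)$.

Put $\alpha=s/(d+3)$ and $b_0(\xi)=e^{-\alpha|\xi|}$, and write $\check q=\cF^{-1}q$. A \emph{bump} is an even nonnegative function $q\in C_c^\infty(\R^d\setminus\{0\})$. For a bump $q$, define
\[
N_q=\cF^{-1}\Big[\frac{e^{-s|\xi|}}{b_0+q}-\frac{e^{-s|\xi|}}{b_0}\Big]\in\cB .
\]
Let $I=\{(u,y):u\le M,\ y\le K\}\cup\{\cT\}$. Let $\mu=(\mu_i)_{i\in I}$ list the measures $[\eta_yp_u]$ and $[p_\cT]$ after tilting by $\tau$. Consider the following property of such a list.
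\begin{itemize}
\item[(U)] For every $\psi\in\cB^I$ and integer $j\ge1$, there are a bump $q$ supported in $\{|\xi|>j\}$ and a vector $\omega$ with $|\omega|>j$ such that
\[
\|N_q\|<1/j,\qquad \max_i\|\mu_i*\check q-\psi_i\cos(\omega\cdot x)\|<1/j .
\]
\end{itemize}
Property (U) is preserved when $\mu$ is multiplied by an invertible matrix. Step I shows that it is typical. Step II changes basis, Step III separates the new components, and Step IV builds the model.

\medskip\noindent\textbf{Step I:} We may omit the normalizing constants of $e^{\tau_u}p_u$, and restrict $\psi$ to a countable dense set. For fixed $\psi$ and $j$, the set of $\tau$ satisfying the condition in (U) is open, by the operator bound above. By Baire's theorem it remains to show that this set is dense.

Approximate $\psi$ in $\cB^I$ by $\psi^0$ with $\cF\psi^0_i\in C_c^\infty$. Choose an even nonnegative $\chi\in C_c^\infty$ equal to $1$ on the supports of all $\cF\psi^0_i$, so that $\psi^0_i*\check\chi=\psi^0_i$. We claim that, for each source $u$, the tuple $(\psi^0_{u,y})_y$ lies in the closure of
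\[
\{([\eta_yv]*\check\chi)_y: v\in C_c(\cZ)\}\subset\cB^K .
\]
A continuous functional on $\cB^K$ is given by signed measures $\sigma_y$ with $\int w\,d|\sigma_y|<\infty$. The functions $Q_y(a)=\int\check\chi(x-a)\sigma_y(dx)$ are tempered and have compactly supported Fourier transforms, so they are real-analytic. If the functional annihilates the displayed space, then $\sum_y\eta_y\,Q_y\circ f=0$ almost everywhere, and (N3) gives $Q_y=0$. Hence $\int\psi^0_{u,y}\,d\sigma_y=\int\psi^0_{u,y}Q_y=0$. The Hahn--Banach theorem proves the claim. Likewise $\psi^0_\cT$ is a limit of functions $[v]*\check\chi$, by (N3) with all $Q_y$ equal. Fix $v_1,\dots,v_M,v_\cT\in C_c(\cZ)$ that approximate $\psi$ in this way to within $1/(2j)$.

Given $\tau$, replace $e^{\tau_u}p_u$ by $e^{\tau_u}p_u+c\,v_u\cos(\omega\cdot f)$. For small $c>0$ this is an arbitrarily small change of $\tau$, uniformly in $\omega$. Fix such a $c$ and take
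\[
q=c^{-1}\big(\chi(\cdot-\omega)+\chi(\cdot+\omega)\big),\qquad \check q(x)=2c^{-1}\cos(\omega\cdot x)\check\chi(x).
\]
For large $|\omega|$ this is a bump supported in $\{|\xi|>j\}$. By the product formula for cosines, the perturbed $\mu_{u,y}*\check q$ equals $\cos(\omega\cdot x)\,([\eta_yv_u]*\check\chi)(x)$ plus two terms of the form
\begin{equation}\label{eq:osc}
\operatorname{Re}\Big(e^{\mathrm{i}\omega\cdot x}\int h(z)\,e^{-\mathrm{i}r\omega\cdot f(z)}\,\check\chi(x-f(z))\,dz\Big),\qquad r\in\{1,2\}.
\end{equation}
Here $h$ does not depend on $\omega$, and $(1+|f|)^{d+1}h$ is integrable. The same holds for the target component.

By Fubini's theorem, some direction $e$ has $Df(z)^\top e\ne0$ for almost every $z$. The map $e\cdot f$ then sends densities to densities. Let $\omega\to\infty$ along $e$. The Riemann--Lebesgue lemma shows that the integral in Eq.~\ref{eq:osc} tends to zero for each $x$. The convergence is locally uniform by equicontinuity, and the integral is dominated by $[|h|]*|\check\chi|\in\cB$. So the terms in Eq.~\ref{eq:osc} tend to zero in $\cB$.

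Finally, $\cF N_q$ is supported on a set of bounded volume near $\pm\omega$. Since $b_0+q\ge b_0$, its derivatives of order at most $d+1$ are $O(e^{-s|\omega|+(d+2)\alpha|\omega|})=O(e^{-\alpha|\omega|})$. Thus $\|N_q\|\to0$, and density follows. From now on, fix $\tau$ satisfying (U) and normalize the densities.

\medskip\noindent\textbf{Step II:} Assign to each $i\in I$ a domain $u(i)$ and a label distribution $\eta^i$. For $i=(u,y)$ these are $u$ and the point mass at $y$. For $i=\cT$ they are $\cT$ and $\bar\eta$. For $\delta>0$, put $\rho^i_u=1$ if $u=u(i)$, and $\rho^i_u=\delta$ otherwise. Let $\Lambda$ be the matrix whose column $i$ has entry $\rho^i_u\eta^i_y$ in row $(u,y)$ and entry $\rho^i_\cT$ in row $\cT$. It tends to the identity as $\delta\to0$. Set
\[
\tilde\mu=\Lambda^{-1}\mu,\qquad B^0_i=\tilde\mu_i*C_\alpha .
\]
Each $\mu_i$ is positive, and is nonzero by (N3). By (N2) and Eq.~\ref{eq:peetre}, the density of $\mu_i*C_\alpha$ lies between positive multiples of $w$. For small $\delta$, the same is therefore true of each $B^0_i$. The list $\tilde\mu$ satisfies (U).

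\medskip\noindent\textbf{Step III:} Fix distinct $\theta_i\in[0,1/2]$. For $a\in[0,\infty)^I\setminus\{0\}$, define
\[
\Psi_i(a)=a_i\Big(\theta_i-\frac{\sum_{i'}\theta_{i'}a_{i'}}{\sum_{i'}a_{i'}}\Big).
\]
Then $|\Psi_i(a)|\le a_i/2$ and $\sum_i\Psi_i(a)=0$. Also $\Psi(a)=0$ only if $a$ has exactly one nonzero coordinate.

Fix a small $\epsilon>0$. Suppose $B^j$ is continuous and $B^j_i\ge c_jw$ for all $i$, with $c_j>0$. Let $\psi^j=\zeta_j\Psi(B^j)$, where $\zeta_j\in C_c(\R^d;[0,1])$ equals $1$ on the ball of radius $j$. Use (U) for $\tilde\mu$ and $\psi^j$ to choose $q_j$ and $\omega_j$ such that:
\begin{itemize}
\item both norms in (U) are less than $\min(c_j/4,\,2^{-j}\epsilon)$;
\item the support of $q_j$ avoids the ball of radius $j$ and all earlier supports;
\item $\|\psi^j\cos(\omega_j\cdot x)\|_{L^2}\ge\frac12\|\psi^j\|_{L^2}$, which holds for all large $|\omega_j|$.
\end{itemize}
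Set $B^{j+1}=B^j+\tilde\mu*\check q_j$. Then $B^{j+1}_i\ge c_jw/4$, so the induction continues.

Since $\sum_i\psi^j_i=0$, the sum $\sum_iB^j_i$ differs from $\sum_iB^0_i$ by at most $2|I|\epsilon w$. For small $\epsilon$ it stays between two fixed positive multiples of $w$. Thus $(B^j)$ is bounded in $L^2$. Its increments have disjoint Fourier supports, so they are orthogonal, and $B^j$ converges in $L^2$ to some $B\ge0$. By domination it also converges in $L^1$.

The increments tend to zero in $L^2$, and hence so does $\psi^j$. Passing to a subsequence that converges almost everywhere gives $\Psi(B)=0$. Therefore the sets $\{B_i>0\}$ partition $\R^d$ up to a null set.

\medskip\noindent\textbf{Step IV:} Let $b=b_0+\sum_jq_j$, a locally finite sum. Then $\cF B_i=b\,\cF\tilde\mu_i$. Define $\nu'=C_{s-\alpha}+\sum_jN_{q_j}$. For small $\epsilon$ this is a positive density. The bumps have disjoint supports, so $\cF\nu'=e^{-s|\xi|}/b$. This function is positive and equals $1$ at the origin. Hence $\nu'$ is a probability measure and $B_i*\nu'=\tilde\mu_i*C_s$.

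Set $\beta_u=\sum_i\rho^i_uB_i$, and let $\eta'=\eta^i$ on $\{B_i>0\}$. The list formed by the $\eta'_y\beta_u$ and $\beta_\cT$ is $\Lambda B$, and $(\Lambda B)*\nu'=\mu*C_s$. So the $\beta_u$ are probability measures and the model fits. Each $\beta_u$ has a density between positive multiples of $w$. Finally, the $\beta_\cT$-mass outside $\{B_\cT>0\}$ is $\delta\sum_{i\ne\cT}\int B_i\le\delta M$. The predicted target label distribution is thus within $\delta M$ of $\bar\eta$ in total variation. \qed

\subsection{The Proof of Proposition \ref{prop:generic}}

We use a standard dimension count. Let $\Theta$ be a manifold of dimension less than $q$, and let $G:\Theta\times\R^{d\times P}\to\R^q$ be $C^1$, affine and surjective in $A$ for each $\theta$. Then $G^{-1}(0)$ is a $C^1$ manifold of dimension less than $dP$, so its projection to $\R^{d\times P}$ is null. That is, for almost every $A$ the system $G(\theta,A)=0$ has no solution.

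Applied to $Df(z)h=0$ with $|h|=1$, this shows that $f$ is almost surely an immersion, since $2\ell-1<d$.

Put $n=d^2+1$. Write $L=\ker B$, where $B\in\R^{c\times d}$ has rank $c$ and $\ell+2\le c\le d$. For each such $c$, consider three systems, indexed by $i=1,\dots,n$. In the last two, $z_1,\dots,z_n$ are \emph{fixed} distinct points.
\begin{itemize}
\item[(E0)] $B\,Df(v_i)=0$, with unknown $B$ and distinct $v_i$. There are at most $d^2+n\ell$ unknowns and at least $3n\ell$ equations.
\item[(E1)] $B\,Df(z_i)h_i=b$, with unknown $B$, $b\in\R^c$ and $h_i\in\R^\ell\setminus\{0\}$. There are at most $d^2+d+n\ell$ unknowns and at least $n\ell+2n$ equations.
\item[(E2)] $B\,Df(v_i)=B\,Df(z_i)C_i$, with unknown $B$, $C_i\in\R^{\ell\times\ell}$ and $v_i$, where all $2n$ points are distinct. There are at most $d^2+n\ell+n\ell^2$ unknowns and at least $2n\ell+n\ell^2$ equations.
\end{itemize}
Each system has more equations than unknowns, and is surjective in $A$ by the hypothesis on $\phi$. So (E0) almost surely has no solution, which gives (S1) with $N=d^2$.

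Call $(z_1,\dots,z_n)$ good if (E1) and (E2) have no solution. The set of $(A,z_1,\dots,z_n)$ admitting a solution is $\sigma$-compact, so Fubini's theorem applies. For almost every $A$, almost every tuple is good. Fix such an $A$.

Suppose (S2) fails for some $L$ on a set $E$ of positive measure. At each $z\in E$, either $B\,Df(z)$ has a nontrivial kernel, or $z$ has a \emph{partner} $v\ne z$ with $0\ne B\,Df(v)=B\,Df(z)C$ for some $C$. By sampling independently from a density on $E$, choose an infinite sequence of distinct points of $E$ all of whose $n$-subtuples are good. By (E1) with $b=0$, fewer than $n$ of them have a nontrivial kernel. Choose a partner for each of the others. By (E1) with $b\neq0$ in the range of $B\,Df(v)$, any given $v$ is the partner of fewer than $n$ of them. We can therefore select $n$ disjoint pairs greedily. These solve (E2), a contradiction.

It remains to check the examples. Let $n'=2d^2+2$. The polynomials $(z-z_i)_j\prod_{i'\ne i}|z-z_{i'}|^2$ have degree $2n'-1$ and interpolate arbitrary gradients at $n'$ distinct points. This settles the monomials.

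For $\tanh$ units we use a case of the finite witness theorem \citep{amir2023}. Let $F(\theta;a)$ be real-analytic and let $\Theta$ be semialgebraic of dimension $p$, with $F(\theta;\cdot)\not\equiv0$ for every $\theta\in\Theta$. Then for almost every $(a_1,\dots,a_{p+1})$, no $\theta\in\Theta$ satisfies $F(\theta;a_j)=0$ for all $j$. Take $\theta=(z_i,h_i)_{i\le n'}$ with distinct $z_i\in\R^\ell$ and $\sum|h_i|^2=1$, so that $p+1=2\ell n'$. Take
\[
F(\theta;a,b)=\sum_i(a\cdot h_i)\tanh'(a\cdot z_i+b).
\]
Choose $a$ so that the $a\cdot z_i$ are distinct and some $a\cdot h_i\ne0$. Distinct translates of a nonzero integrable function are linearly independent, so $F(\theta;\cdot)\not\equiv0$, as required. \qed

\subsection{The Proof of Theorem \ref{thm:main}}

We first introduce an algebra of measures and prove four lemmas.

A \emph{configuration} is a pair $(t,R)$, where $t\in\R^d$ and $R$ is a finite multiset in $\cZ$. Its degree is $|R|$. Its subconfigurations are the pairs $(t,R')$ with $R'\subseteq R$. Configurations form a standard Borel space $\cC$ and a commutative monoid under $(t,R)+(t',R')=(t+t',R\uplus R')$. The map
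\[
\pi(t,R)=t+\sum_{z\in R}f(z)
\]
is additive. Let $\bA$ be the commutative unital algebra of finite signed measures on $\cC$ of bounded degree, with convolution $\star$. We regard $h\in L^1(\cZ)$ as an element of $\bA$ through $z\mapsto(0,\{z\})$. Then $\pi_\#$ turns $\star$ into $*$, and $\pi_\#h=[h]$.

Let $\gamma\in\cR_d$ be carried by manifolds $S_i$ as in Section~\ref{sec:model}. Two $C^1$ submanifolds of equal dimension have the same tangent space at almost every point of their intersection, and a submanifold of smaller dimension is null. Hence there is a Borel field of subspaces with $\Tan(x)=T_xS_i$ for $\vol_{S_i}$-almost every $x$, for every $i$. Comparing two families of manifolds through their union shows that this field is determined $|\gamma|$-almost everywhere.

Suppose $|Z(\Tan(x))|$ is essentially bounded. By (S1), this is so for $\gamma\in\cR_m$. Define the \emph{lift} $\gamma^\sharp=\iota_\#\gamma\in\bA$, where
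\[
\iota(x)=\Big(x-\sum_{z\in Z(\Tan(x))}f(z),\ Z(\Tan(x))\Big).
\]
The map $\iota$ is Borel, because the relation $T_z\subseteq L$ is closed and finite sections of a Borel set have Borel enumerations (the Lusin--Novikov theorem). Finitely many measures can share one tangent field, so lifting is linear. It preserves positivity. Since $\pi\circ\iota$ is the identity, $\gamma^\sharp$ is carried by $\{c:\iota(\pi(c))=c\}$, and for bounded Borel $\psi$,
\begin{equation}\label{eq:lift}
\pi_\#\gamma^\sharp=\gamma,\qquad(\psi\gamma)^\sharp=(\psi\circ\pi)\gamma^\sharp .
\end{equation}

\begin{lemma}\label{lem:lift}
Let $h\in L^1(\cZ)$ and $\gamma\in\cR_j$ with $j\le m$. Then $[h]*\gamma$ belongs to $\cR_{j+\ell}$, has a lift, and $([h]*\gamma)^\sharp=h\star\gamma^\sharp$.
\end{lemma}
\begin{proof}
Consider $(z,x)\mapsto f(z)+x$ on each $\cZ\times S_i$. The set of $(z,L)$ where the conclusion of (S2) fails is $\sigma$-compact. By Fubini's theorem, that conclusion holds with $L=T_xS_i$ for almost every $(z,x)$. So the map is an immersion on an open set of full measure. Cover this set by countably many open pieces on which it is an embedding. The images have dimension at most $j+\ell$, and the sum of their volumes dominates $[|h|]*|\gamma|$. Their tangent field at $f(z)+x$ equals $T_z+T_xS_i$ for almost every $(z,x)$. By (S2), $Z(T_z+T_xS_i)$ is the disjoint union of $Z(T_xS_i)$ and $\{z\}$. Thus $f(z)+x$ lifts to $(0,\{z\})$ plus the lift of $x$. Integrating against $h(z)\,dz\,\gamma(dx)$ proves the lemma.
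\end{proof}

The next lemma is a version for measures of the first Koszul relation among polynomial variables.

\begin{lemma}\label{lem:divide}
A nonzero $h\in L^1(\cZ)$ is not a zero divisor in $\bA$. If $h_1,\dots,h_q\in L^1(\cZ)$ are linearly independent, $q\ge2$, and $\gamma_1,\dots,\gamma_q\in\bA$ satisfy $h_i\star\gamma_j=h_j\star\gamma_i$ for all $i,j$, then $\gamma_i=h_i\star\kappa$ for a single $\kappa\in\bA$.
\end{lemma}
\begin{proof}
For any $q\ge1$, choose bounded Borel functions $b_i$ with $\int b_ih_j=\delta_{ij}$. Define $E:\bA\to\bA[X_1,\dots,X_q]$ by
\[
E\gamma=\int\delta_{(t,\emptyset)}\star\prod_{z\in R}\Big(\delta_{(0,\{z\})}+\sum_ib_i(z)X_i\Big)\,\gamma(dt,dR),
\]
where the product is taken in the polynomial ring. The integrand is multiplicative in the configuration, so $E$ is an algebra homomorphism. Also $(E\gamma)|_{X=0}=\gamma$ and $Eh_i=h_i+X_i=:Y_i$. Translation of the variables is an automorphism, so the ring is also the polynomial ring $\bA[Y_1,\dots,Y_q]$. In particular $Y_1$ is not a zero divisor, and the case $q=1$ gives the first claim.

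For the second, put $P_i=E\gamma_i$, so that $Y_iP_j=Y_jP_i$. Setting $Y_1=0$ in $Y_1P_2=Y_2P_1$ shows that $P_1=Y_1Q$ for some $Q$. Then $Y_1(P_i-Y_iQ)=0$, so $P_i=Y_iQ$ for every $i$. Evaluate at $X=0$.
\end{proof}

Let $\lambda=p_1\,dz$. For $s\in\cC$, write $\Phi_j(s,z_1,\dots,z_j)=s+(0,\{z_1,\dots,z_j\})$. In the following expansion, $j$ counts the decoys.

\begin{lemma}\label{lem:normal}
For each $\kappa\in\bA$ there is a positive $\sigma\in\bA$ with the following properties.
\begin{itemize}
\item[(1)] A single Borel map recovers $s$ and $\{z_1,\dots,z_j\}$ from $\Phi_j(s,z)$, for every $j\ge0$ and $\sigma\otimes\lambda^j$-almost every $(s,z)$.
\item[(2)] $\kappa$ is a finite sum $\sum_j(\Phi_j)_\#(k_j\,\sigma\otimes\lambda^j)$, with $k_j(s,z)$ integrable and symmetric in $z$.
\end{itemize}
By (1), the terms of any such expansion are mutually singular, and its symmetric coefficients are unique almost everywhere.
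\end{lemma}
\begin{proof}
Call a positive $\sigma\in\bA$ \emph{primitive} if it is singular to $\lambda\star\zeta$ for every positive $\zeta\in\bA$. Finite sums of primitive measures are primitive. We claim that every positive $\gamma\in\bA$ satisfies $\gamma\ll\sum_{j\le J}\lambda^{\star j}\star\sigma$ for some primitive $\sigma$ and finite $J$.

It suffices to treat $\gamma$ of a single degree $n$, by induction. For $n=0$, $\gamma$ is primitive. For $n\ge1$, choose a probability measure $\zeta$ of degree $n-1$ that maximizes the mass of the part of $\gamma$ absolutely continuous with respect to $\lambda\star\zeta$. A countable convex combination of a maximizing sequence attains the maximum. The remaining part of $\gamma$ is primitive by maximality. Applying the induction hypothesis to $\zeta$ proves the claim. Taking $\gamma=|\kappa|$ and applying the Radon--Nikodym theorem gives (2).

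For (1), let $\sigma^-=\int\sum_{R'\subseteq R}\delta_{(t,R')}\,\sigma(dt,dR)$. By primitivity, some Borel set $W$ carries $\sigma$ and is null for $\lambda^{\star i}\star\sigma^-$ for all $i\ge1$. So, almost surely, $s\in W$ and no subconfiguration of $\Phi_j(s,z)$ that uses one of the $z_i$ lies in $W$. Then $s$ is the unique largest subconfiguration in $W$, and the remaining points are the $z_i$.
\end{proof}

For $z=(z_0,\dots,z_j)$, let $z_{-i}$ denote $z$ with $z_i$ deleted.

\begin{lemma}\label{lem:ramsey}
Let $j\ge1$. Let $a:\cZ^j\to\R$ and $Q:\cZ^2\to\R$ be symmetric and measurable, with $Q\ne0$ almost everywhere. If
\begin{equation}\label{eq:quad}
\sum_{0\le i<i'\le j}a(z_{-i})\,a(z_{-i'})\,Q(z_i,z_{i'})=0\qquad\lambda^{j+1}\text{-almost everywhere},
\end{equation}
then $a=0$ almost everywhere.
\end{lemma}
\begin{proof}
Suppose $\{a\ne0\}$ has measure $p>0$. Draw groups $G_1,\dots,G_j$, each of $n$ independent points with law $\lambda$. By $j$ applications of Jensen's inequality, $a\ne0$ on all of $G_1\times\dots\times G_j$ with probability at least $p^{n^j}$. Almost surely the points are distinct, $Q\neq0$ on all pairs, and Eq.~\ref{eq:quad} holds on all subsets of size $j+1$. Fix a sample with all these properties.

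The \emph{type} of a subset is the vector $(n_1,\dots,n_j)$ of its intersection sizes with the groups. The product Ramsey theorem \citep{graham1990} says the following. Given a type, a number of colors and a size $r$, if $n$ is large enough, then for any coloring of the subsets of that type the groups can be shrunk to size $r$ so that all remaining subsets of that type have one color. Apply it successively to finitely many types. For large $n$ we obtain groups of size $j+1$ such that the sign ($+$, $-$ or $0$) of $a$ on a $j$-subset depends only on its type, and $Q$ has constant sign on pairs from $G_1$.

The type $(1,\dots,1)$ has nonzero sign. Among types with nonzero sign, choose one with the largest $n_1$, so that $n_1\ge1$. Take a subset of type $(n_1+1,n_2,\dots,n_j)$. Deleting a point outside $G_1$ gives $a=0$, by maximality. Deleting any of its $n_1+1\ge2$ points in $G_1$ gives the same nonzero sign. So the sum in Eq.~\ref{eq:quad} has a nonzero term, and all its nonzero terms have the same sign. This is a contradiction.
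\end{proof}

The proof of the theorem has four steps. Step I divides the fitted signal by the true one. Step II bounds the number of decoys and expresses invariance as an equation. Step III solves this equation, and Step IV transfers the result to the target.

\medskip\noindent\textbf{Step I:} Fix a fitting model. By (i) and Eq.~\ref{eq:fit}, the functions $\cF[p_1]$, $\cF\nu$ and $\cF\nu'$ are all nonzero on one dense set $D$. Let $V\subset L^1(\cZ)$ be the span of $p_\cT$ and the $\eta_yp_u$ with $u\le M$. Associate with these functions the measures $\beta_\cT$ and $\eta'_y\beta_u$. Each associated pair $(h,\beta(h))$ satisfies
\[
\cF\beta(h)=(\cF\nu/\cF\nu')\,\cF[h]\quad\text{on }D.
\]
Characteristic functions are continuous. Hence $h\mapsto\beta(h)$ extends to a well-defined linear map $V\to\cR_m$, and
\[
[h]*\beta(h')=[h']*\beta(h)\qquad\text{for all }h,h'\in V.
\]
If $\dim V=1$, then $p_\cT=p_1$ and $\beta_\cT=\beta_1$, so the model adapts. This cannot occur in case (a). Otherwise, Lemma~\ref{lem:lift} gives $h\star\beta(h')^\sharp=h'\star\beta(h)^\sharp$. Lemma~\ref{lem:divide}, applied to a basis of $V$, gives $\kappa\in\bA$ with
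\begin{equation}\label{eq:factor}
\beta(h)^\sharp=h\star\kappa\qquad\text{for all }h\in V.
\end{equation}
Put $k=\pi_\#\kappa$. Then $\beta(h)=[h]*k$. Taking $h=p_1$ and cancelling $\cF[p_1]$ on $D$ gives $\nu=k*\nu'$.

\medskip\noindent\textbf{Step II:} Expand $\kappa=\sum_j\kappa_j$ by Lemma~\ref{lem:normal}, where $\kappa_j$ has coefficient $k_j$. For any $h\in L^1(\cZ)$, symmetrization shows that the coefficient of $h\star\kappa$ at level $j+1$ is
\begin{equation}\label{eq:coef}
\frac1{j+1}\sum_{i=0}^j\frac{h(z_i)}{p_1(z_i)}\,c_i,\qquad c_i:=k_j(s,z_{-i}).
\end{equation}

Let $n=\lfloor m/\ell\rfloor$. We claim that $k_j=0$ whenever $j\ge n$. Suppose $k_j\ne0$. Then $\lambda\star\kappa_j\ne0$ by Lemma~\ref{lem:divide}. By mutual singularity, $\lambda\star\kappa_j$ is a restriction of the positive measure $\beta_1^\sharp=\lambda\star\kappa$. Its image under $\pi$ is therefore a nonzero positive measure, bounded by $\beta_1$ and absolutely continuous with respect to $[p_1]^{*(j+1)}*\pi_\#\sigma$.

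Now apply (S2) successively to subspaces of dimension $0,\ell,\dots,n\ell$. This shows that $f(z_0)+\dots+f(z_n)$ has differential of rank $(n+1)\ell>m$ almost everywhere. Thus $[p_1]^{*(n+1)}$ vanishes on every submanifold of dimension at most $m$, and so does its convolution with any finite measure. Since $\beta_1\in\cR_m$, we must have $j<n$.

By Eqs.~\ref{eq:lift} and \ref{eq:factor}, $(\eta_yp_u)\star\kappa=(\eta'_y\circ\pi)(p_u\star\kappa)$ for every source $u$. Compare coefficients using Eq.~\ref{eq:coef}, and write $\bar x=\pi(s)+\sum_if(z_i)$. For every $j$ and almost every $(s,z_0,\dots,z_j)$, we get
\begin{equation}\label{eq:inv}
\sum_{i=0}^j\frac{p_u(z_i)}{p_1(z_i)}\,c_i\,\big(\eta_y(z_i)-\eta'_y(\bar x)\big)=0\qquad\text{for all $y$ and $u\le M$}.
\end{equation}

\medskip\noindent\textbf{Step III:} We show that, almost everywhere,
\begin{equation}\label{eq:term}
c_i\,\big(\eta_y(z_i)-\eta'_y(\bar x)\big)=0\qquad\text{for all $i$ and $y$}.
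\end{equation}

In case (a), let $r=p_2/p_1$, and take the class $y$ given by the assumption. Write $r_i=r(z_i)$ and $e_i=\eta_y(z_i)$. For $u=1,2$, Eq.~\ref{eq:inv} says that $\sum c_ie_i=\eta'_y(\bar x)\sum c_i$ and $\sum c_ir_ie_i=\eta'_y(\bar x)\sum c_ir_i$. Consequently
\[
\sum_{i<i'}c_ic_{i'}(r_i-r_{i'})(e_i-e_{i'})=\Big(\sum c_i\Big)\Big(\sum c_ir_ie_i\Big)-\Big(\sum c_ir_i\Big)\Big(\sum c_ie_i\Big)=0 .
\]
The symmetric function $Q(z,z')=(r(z)-r(z'))(\eta_y(z)-\eta_y(z'))$ is nonzero almost everywhere, because all level sets are null. Lemma~\ref{lem:ramsey}, applied for almost every fixed $s$, gives $k_j=0$ for all $j\ge1$. For $j=0$, Eq.~\ref{eq:inv} with $u=1$ is exactly Eq.~\ref{eq:term}, for every class.

In case (b), only levels with $j+1\le n\le M$ occur. By general position, the vector $(p_1(z),\dots,p_M(z))$ avoids any fixed hyperplane through the origin for almost every $z$. By induction and Fubini's theorem, its values at $z_0,\dots,z_j$ are linearly independent almost everywhere. So Eq.~\ref{eq:inv} implies Eq.~\ref{eq:term}.

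\medskip\noindent\textbf{Step IV:} Multiply Eq.~\ref{eq:term} by $p_\cT(z_i)/p_1(z_i)$ and sum over $i$. By Eq.~\ref{eq:coef},
\[
(\eta_yp_\cT)\star\kappa=(\eta'_y\circ\pi)(p_\cT\star\kappa).
\]
Applying $\pi_\#$ gives $[\eta_yp_\cT]*k=\eta'_y\beta_\cT$. Convolving with $\nu'$ gives Eq.~\ref{eq:adapt}.

In case (a), we have $\kappa=k_0\sigma$. Since $k_0(s)$ is the coefficient of the positive measure $\beta_1^\sharp$, it is nonnegative. So $k$ is positive, and $\nu=k*\nu'$ shows that it has mass one. Eq.~\ref{eq:term} reads $\eta'(f(z)+t)=\eta(z)$. Finally, $\beta_1^\sharp$ is carried by $\{c:\iota(\pi(c))=c\}$, so $\iota(\pi(s)+f(z))=\Phi_1(s,z)$ for $\kappa\otimes\lambda$-almost every $(s,z)$. Composing $\iota$ with the map in Lemma~\ref{lem:normal}(1) gives $H$. \qed

\subsection{The Proof of Proposition \ref{prop:sharp}}

In both cases $(M+1)\ell\le m$. Since $f$ is an immersion, $\delta_0^\sharp$ is the unit of $\bA$. Repeated use of Lemma~\ref{lem:lift} gives $[p_1]^{*(M+1)}\in\cR_m$, with lift $\lambda^{\star(M+1)}$. Hence the unordered tuple $\{z_0,\dots,z_M\}$ is almost everywhere a Borel function of $\sum_if(z_i)$. We may therefore specify $\eta'$ as a symmetric function of this tuple.

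We will choose a probability measure $k\ll[p_1]^{*M}$, take $\nu'$ to be standard Gaussian, and set $\nu=k*\nu'$ and $\beta_u=[p_u]*k\in\cR_m$. Such a model fits if $\eta'_y\beta_u=[\eta_yp_u]*k$ in every source.

\medskip\noindent\textbf{Case (a):} Take $k=[p_1]$ and $\eta'=(\eta(z_0)+\eta(z_1))/2$. Assumption (i) holds, and the model fits by symmetry. It predicts the average of the source and target label distributions, which differs from the latter.

\medskip\noindent\textbf{Case (b):} Let $P(z)=(p_1(z),\dots,p_M(z))^\top$ and $D_i=(-1)^i\det[P(z_j)]_{j\ne i}$ for $i=0,\dots,M$. Laplace expansion gives
\begin{equation}\label{eq:cramer}
\sum_iD_i\,p_u(z_i)=0\quad(u\le M),
\end{equation}
whereas $D_\cT=\sum_iD_i\,p_\cT(z_i)$ is, up to sign, the determinant of all $M+1$ densities. By general position and continuity, there are disjoint balls $U_0,\dots,U_M$, with closures in $\cZ$, such that $D_\cT$ and all $D_i$ have constant nonzero signs on $\prod_iU_i$. Assign label $1$ to the balls with $D_i>0$, and label $2$ to the rest of $\cZ$.

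Let $a(v_1,\dots,v_M)$ be the symmetric probability density proportional to $|\det[P(v_j)]|$ when the $v_j$ lie in $M$ different balls, and zero otherwise. Let $k$ be the law of $\sum_jf(v_j)$ under $a$. It has compact support, so $\cF k$ is analytic and (i) holds. The measure $[h]*k$ is the image of the symmetric density $\frac1{M+1}\sum_ih(z_i)a(z_{-i})$.

On tuples with one point in each ball, let $\eta'$ give labels $1$ and $2$ probability $1/2$ each. Order such a tuple so that $z_i\in U_i$. Then $a(z_{-i})$ is proportional to $|D_i|$, and Eq.~\ref{eq:cramer} shows that the two labels have equal weight in every source. On any other tuple, the points $z_i$ with $a(z_{-i})\ne0$ are at most one point, or two points in the same ball. Let $\eta'$ be their common label, which is correct in all domains. So the model fits. Its error in the target probability of label $1$ is a nonzero multiple of $\int_{\prod_iU_i}D_\cT\ne0$. \qed

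\subsection{The Proof of Proposition \ref{prop:learn}}

Almost surely, all empirical laws converge weakly to the true ones. Since some model fits, the minimized objective tends to zero, and the observable laws of the selected models converge to the true ones too.

From any subsequence, extract a further one converging in $\mathcal H$. Along it, the measures $\beta_1$ and $\beta_1*\nu'$ are tight, so the noise laws $\nu'$ are tight. Extract again so that they converge. Both $(\eta',\beta)\mapsto\eta'_y\beta$ and convolution are continuous for these modes of convergence. Hence the limit model fits, and it adapts by Theorem~\ref{thm:main}. By the same continuity, the predicted target joint distributions converge to the true one along this subsequence. The original subsequence was arbitrary. \qed

\subsection{A Process Covered by Both Theorems}\label{app:both}

We first verify (N3) for perturbed analytic models. Let $f_0$ and logits $l_1,\dots,l_K$ be analytic. Fix $z_0\in\cZ$ and $\epsilon>0$, and put $b_i(z)=\exp(-|z-z_0|^{-2i})$, with $b_i(z_0)=0$. Define
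\[
f=f_0+\epsilon(b_1,\dots,b_d),\qquad \eta_y\propto\exp(l_y+\epsilon b_{d+y}).
\]
A relation as in (N3) gives $G(z,b(z))=0$, where
\[
G(z,t)=\sum_ye^{l_y(z)+\epsilon t_{d+y}}\,Q_y\big(f_0(z)+\epsilon(t_1,\dots,t_d)\big).
\]
If some $Q_y\not\equiv0$, then $G$ is a nonzero analytic germ at $(z_0,0)$. For any nonzero germ in $(z,t_1,\dots,t_n)$, there is a ray from $z_0$ along which $|G(z,b(z))|\ge c|z-z_0|^{a_0}\prod_ib_i(z)^{a_i}$ near $z_0$, for some $c>0$ and integers $a_i\ge0$. This is clear for $n=0$. For the induction step, write $G=t_n^{a_n}(G'+O(t_n))$, with $G'\not\equiv0$ independent of $t_n$. Then use that $b_n$ is negligible against every product of powers of $|z-z_0|,b_1,\dots,b_{n-1}$. The lower bound contradicts the relation, so (N3) holds.

Now let $\cZ=\R^\ell$, $d\ge2\ell+2$ and $M\ge2$. Take $f_0=A\phi$ with $\tanh$ features as in Proposition~\ref{prop:generic}, Gaussian densities $p_u$, and $\nu=C_s$. Choose logits for which the unperturbed probability of class $1$ is nonconstant. Then (N1)--(N3) hold, and (ii) holds with $m=d-\ell-2$ for almost every $A$. Since $f$ is bounded, (i) holds after every tilt. The function $\eta_1$ is analytic away from $z_0$ and has a nonconstant Taylor series at $z_0$, so its level sets are null.

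It remains to check the level sets of the tilted ratio $r_\tau=e^{\tau_2-\tau_1}p_2/p_1$. They are all null exactly when
\[
(\lambda\otimes\lambda)\{(z,z'):r_\tau(z)=r_\tau(z')\}=0,
\]
where $\lambda$ is the untilted Gaussian $p_1\,dz$. By Fatou's lemma, the left side is upper semicontinuous in $\tau$, so it vanishes on a $G_\delta$ set. This set is dense: by Fubini's theorem, adding $c\arctan(z^{(1)})$ to $\tau_2$, where $z^{(1)}$ is the first coordinate, gives a point of it for almost every $c$. Its intersection with the set in Theorem~\ref{thm:no} is a dense $G_\delta$ set on which both theorems apply. \qed

\end{document}
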